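# A SHORT PROOF OF THE MAXIMALITY CONDITIONS FOR DUAL FEASIBLE FUNCTIONS WITH NEGATIVE ARGUMENTS

Claude

*Autonomous unpublished manuscript*

**Keywords:** Integer programming, Dual feasible functions, Value function.

**Abstract:** Rietz, Alves, Valério de Carvalho and Clautiaux gave sufficient conditions and necessary conditions for a dual feasible function on the real line to be maximal. They obtain the necessary conditions one at a time, mainly by altering single values of the function. We prove their whole theorem without such alterations. The feasibility test that is needed anyway for sufficiency, applied to a knapsack value function, yields the necessary conditions together. The same test also gives a short proof of a sharper result of Köppe and Wang, by which every maximal dual feasible function on the real line is symmetric or linear.

## 1 INTRODUCTION

A dual feasible function (DFF) transforms the coefficients of a knapsack constraint so that the constraint stays valid. Such functions provide bounds for packing problems and cuts for integer programs (Clautiaux et al., 2010). The undominated ones are called maximal. For nonnegative arguments, they were characterized in (Carlier and Néron, 2007).

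In (Rietz et al., 2012), the theory was carried over to the domain $\mathbb{R}$. The main theorem of that paper, recalled below as Theorem 1, lists four conditions that together imply maximality. It shows that three of them are necessary and that the fourth, symmetry, is not. These conditions reappear in Theorem 3.1 of the monograph (Alves et al., 2016). Exact characterizations were later found in (Köppe and Wang, 2017) and (Köppe and Wang, 2018). Both papers quote the three necessary conditions instead of proving them again.

The proof of necessity in (Rietz et al., 2012) combines three separate arguments about a maximal DFF $f$. The bound $f(0)\le 0$ comes from a preliminary property of DFFs. Nonnegativity on $[0,\infty)$ is obtained by raising a negative value to zero. Superadditivity is obtained by raising the value at $x_1+x_2$ and deriving a contradiction through a substitution. Each altered function needs its own feasibility argument, and the proof of sufficiency contains a third one.

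In the proof given here, only this third feasibility argument remains. We regard each real number $x$ as an item of size $x$ and profit $f(x)$, and let $F(y)$ be the supremum of the profits achievable with capacity $y$. The function $F$ is nondecreasing and superadditive by construction, and it passes the feasibility test used for sufficiency. A maximal $f$ must therefore equal $F$.

This construction is classical. It is the value function of superadditive duality; see (Wolsey, 1981) and (Blair and Jeroslow, 1982). A related closure shows in (Basu et al., 2010) that valid inequalities are dominated by sublinear ones. On the nonnegative orthant, the same formula is known as the superadditive transformation (Šipošová et al., 2016). Our contribution is its use to shorten the proofs for DFFs. The theorems themselves are not new.

With negative sizes, the finiteness of $F$ cannot be taken for granted.

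**Example 1.** *Let $f(1)=1$ and $f(x)=0$ for $x\neq 1$. On $[0,1]$, this is a DFF. On $\mathbb{R}$, however, $n$ items of size $1$ and one item of size $y-n$ fit into capacity $y$. Hence $F(y)=+\infty$ for every $y$.*

For a DFF on all of $\mathbb{R}$, finiteness will follow from the feasibility test itself.

Section 2 contains the definitions and the complete proof of Theorem 1. Section 3, which is not needed for that proof, applies the method to the results of Köppe and Wang. No result from the literature is used in either section.

## 2 DEFINITIONS AND MAXIMALITY CONDITIONS

Lists of real numbers are finite and may contain repetitions. An empty sum is zero, and inequalities between functions are meant pointwise.

**Definition 1.** *We call $f:\mathbb{R}\to\mathbb{R}$ a* dual feasible function (DFF) *if every list $x_1,\dots,x_n$ of real numbers satisfies*

$$\sum_{i=1}^n x_i\le 1\quad\Longrightarrow\quad\sum_{i=1}^n f(x_i)\le 1 .$$

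**Definition 2.** *A DFF $f$ is* maximal *(an MDFF) if the only DFF $g$ with $g\ge f$ is $f$ itself.*

A function $g$ is *superadditive* if $g(x+y)\ge g(x)+g(y)$ for all $x,y\in\mathbb{R}$. The following lemma is the usual feasibility test, stated so that finiteness is a conclusion.

**Lemma 1.** *Let $g:\mathbb{R}\to\mathbb{R}\cup\{+\infty\}$ be nondecreasing and superadditive, with $g(1)\le 1$. Then $g$ is real-valued and is a DFF.*

*Proof.* If $n\ge1$ and $\sum_{i=1}^n x_i\le 1$, then $\sum_i g(x_i)\le g(\sum_i x_i)\le g(1)\le 1$. In particular, $g(x)+g(1-x)\le 1$, so $g(x)$ is finite for every $x$. □

**Theorem 1** (Rietz et al., 2012). *For a function $f:\mathbb{R}\to\mathbb{R}$, consider these conditions:*

1. *$f(0)=0$;*
2. *$f$ is superadditive;*
3. *$f\ge 0$ on $(0,\varepsilon)$ for some $\varepsilon>0$;*
4. *$f$ is symmetric, that is, $f(x)+f(1-x)=1$ for all $x\in\mathbb{R}$.*

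*Then:*

*(a) Conditions (1.)–(4.) imply that $f$ is an MDFF.*

*(b) Every MDFF satisfies (1.)–(3.), and some MDFF violates (4.).*

*(c) Conditions (1.)–(3.) imply that $f$ is nondecreasing.*

*Proof.* (c) For $0<h<\varepsilon$, we have $f(x+h)\ge f(x)+f(h)\ge f(x)$. Every $y>x$ is reached from $x$ in finitely many such steps.

(b) Let $f$ be an MDFF, and put

$$F(y):=\sup\Big\{\sum_{i=1}^n f(x_i)\;:\; n\ge 0,\ x_1,\dots,x_n\in\mathbb{R},\ \sum_{i=1}^n x_i\le y\Big\}.$$

The one-term list $y$ gives $F(y)\ge f(y)$, and the empty list gives $F(y)\ge 0$ for $y\ge 0$. Clearly $F$ is nondecreasing. It is superadditive, because a list admissible for $y$ followed by one admissible for $z$ is admissible for $y+z$. Also $F(1)\le 1$, because $f$ is a DFF. By Lemma 1, $F$ is a DFF, so $f=F$ by maximality. This proves (2.) and (3.), and (1.) follows from $0\le 2f(0)\le f(0)$.

The zero function is a DFF that violates (4.). It is maximal, since any DFF $g\ge 0$ satisfies $n\,g(x)\le 1-g(1-nx)\le 1$ for all $x$ and all integers $n\ge1$, which forces $g=0$.

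(a) Conditions (1.) and (4.) give $f(1)=1$, so $f$ is a DFF by (c) and Lemma 1. Any DFF $g\ge f$ satisfies $g(x)\le 1-g(1-x)\le 1-f(1-x)=f(x)$ for all $x$. □

The arguments for (a) and (c) are essentially those of (Rietz et al., 2012). The simplification lies in (b), which now rests on the same lemma as (a).

## 3 FURTHER PROPERTIES OF MDFFS

Theorem 1 does not say which MDFFs violate (4.). We settle this by applying Lemma 1 to a second value function, in which an extra type of item, with size $r$ and profit $s$, is available.

**Proposition 1.** *Let $f$ be an MDFF and $r,s\in\mathbb{R}$. If $f(1-kr)\le 1-ks$ for all integers $k\ge 1$, then $s\le f(r)$.*

*Proof.* Put

$$G(x):=\sup\{ks+f(x-kr)\;:\;k=0,1,2,\dots\}.$$

The term $k=0$ gives $G\ge f$. By Theorem 1, $f$ is nondecreasing and superadditive. Hence $G$ is nondecreasing, and it is superadditive because

$$js+f(x-jr)+ks+f(y-kr)\le (j+k)s+f\big(x+y-(j+k)r\big).$$

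The hypothesis and $f(1)\le 1$ give $G(1)\le 1$. By Lemma 1 and maximality, $G=f$. The term $k=1$ now yields $f(r)=G(r)\ge s+f(0)=s$. □

The value $s=f(r)$ satisfies the hypothesis, because $f$ is a DFF. Proposition 1 therefore says that

$$f(r)=\inf_{k\ge 1}\frac{1-f(1-kr)}{k}. \tag{1}$$

This is the generalized symmetry condition of (Köppe and Wang, 2017), which was adapted from (Yıldız and Cornuéjols, 2016).

We also need a linear upper bound. It is part of Proposition 3.4 in (Alves et al., 2016), and we include a proof.

**Proposition 2.** *For every MDFF $f$, there is a real $t\ge 0$ with $f(x)\le tx$ for all $x\in\mathbb{R}$.*

*Proof.* Let $x,y>0$. For positive integers $m,n$ with $m/n\le y/x$, Theorem 1 gives

$$m f(x)+n f(-y)\le f(mx-ny)\le f(0)=0.$$

Dividing by $ny$ and letting $m/n$ tend to $y/x$, we get $f(x)/x\le -f(-y)/y$. Thus $t:=\sup_{x>0}f(x)/x$ is finite and nonnegative, and $f(-y)\le -ty$ for all $y>0$. For nonnegative arguments, the bound follows from the definition of $t$ and $f(0)=0$. □

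**Theorem 2** (Köppe and Wang, 2018). *A function $f:\mathbb{R}\to\mathbb{R}$ is an MDFF if and only if it satisfies (1.)–(4.) or has the form $f(x)=cx$ with $0\le c<1$.*

*Proof.* Conditions (1.)–(4.) suffice by Theorem 1. For $0\le c\le 1$, the function $x\mapsto cx$ is a DFF by Lemma 1. Any DFF $g$ above it satisfies $n\,g(x)\le 1-g(1-nx)\le 1-c+ncx$ for all integers $n\ge 1$. Hence $g(x)\le cx$, and $x\mapsto cx$ is maximal.

Conversely, let $f$ be an MDFF. It satisfies (1.)–(3.) by Theorem 1. Suppose that (4.) fails at $r$. Since $f$ is a DFF, this means that

$$\delta:=1-f(r)-f(1-r)>0 .$$

Take $t$ from Proposition 2. If $t\le 1$, maximality gives $f(x)=tx$ for all $x$, and $t=1-\delta<1$, as required.

Suppose that $t>1$. Then $f(r)+f(1-r)<tr+t(1-r)$. After exchanging $r$ and $1-r$ if necessary, we have $f(r)<tr$. For each integer $k\ge 1$, superadditivity and the linear bound give, respectively,

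$$f(1-kr)\le f(1-r)-(k-1)f(r)=(1-\delta)-kf(r), \tag{2}$$

$$f(1-kr)\le t-ktr. \tag{3}$$

As $1-\delta<1<t$, there is a $\lambda\in(0,1)$ with $(1-\lambda)(1-\delta)+\lambda t=1$. Averaging (2) and (3) with weights $1-\lambda$ and $\lambda$ yields, for all $k\ge1$,

$$f(1-kr)\le 1-ks,\qquad\text{where } s:=(1-\lambda)f(r)+\lambda tr>f(r).$$

This contradicts Proposition 1. □

Using a gap in the symmetry condition to improve the value at one point is an idea that goes back to (Gomory and Johnson, 1972). The proof of Theorem 2 in (Köppe and Wang, 2018) distinguishes whether the infimum in (1) is attained and analyzes the quotients $f(kr)/k$. It also quotes from (Alves et al., 2016) that a nonlinear MDFF has $f(1)=1$. Here, Proposition 2 and the average of (2) and (3) replace these three steps.

## 4 CONCLUSIONS

A maximal DFF on $\mathbb{R}$ equals the value function of the knapsack problem that it defines. This follows from the one-line test that also underlies the sufficient conditions of Rietz et al., and it gives their three necessary conditions at once. One more application of the test, together with a linear upper bound, shows that the only non-symmetric MDFFs on $\mathbb{R}$ are the functions $cx$ with $0\le c<1$.

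## REFERENCES

Alves, C., Clautiaux, F., Valério de Carvalho, J., and Rietz, J. (2016). *Dual-Feasible Functions for Integer Programming and Combinatorial Optimization: Basics, Extensions and Applications*. Springer.

Basu, A., Conforti, M., Cornuéjols, G., and Zambelli, G. (2010). Maximal lattice-free convex sets in linear subspaces. *Mathematics of Operations Research*, 35(3):704–720. arXiv:1701.06543.

Blair, C. E. and Jeroslow, R. G. (1982). The value function of an integer program. *Mathematical Programming*, 23:237–273.

Carlier, J. and Néron, E. (2007). Computing redundant resources for the resource constrained project scheduling problem. *European Journal of Operational Research*, 176(3):1452–1463.

Clautiaux, F., Alves, C., and Valério de Carvalho, J. (2010). A survey of dual-feasible and superadditive functions. *Annals of Operations Research*, 179:317–342.

Gomory, R. E. and Johnson, E. L. (1972). Some continuous functions related to corner polyhedra, I. *Mathematical Programming*, 3:23–85.

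Köppe, M. and Wang, J. (2017). Structure and interpretation of dual-feasible functions. arXiv:1706.04282.

Köppe, M. and Wang, J. (2018). Characterization and approximation of strong general dual feasible functions. arXiv:1801.03591.

Rietz, J., Alves, C., Valério de Carvalho, J. M., and Clautiaux, F. (2012). Computing valid inequalities for general integer programs using an extension of maximal dual feasible functions to negative arguments. In *Proceedings of ICORES 2012*, pages 39–47.

Šipošová, A., Šipeky, L., and Širáň, J. (2016). On the existence of aggregation functions with given super-additive and sub-additive transformations. arXiv:1607.03862.

Wolsey, L. A. (1981). Integer programming duality: Price functions and sensitivity analysis. *Mathematical Programming*, 20:173–195.

Yıldız, S. and Cornuéjols, G. (2016). Cut-generating functions for integer variables. *Mathematics of Operations Research*, 41(4):1381–1403.
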